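# Conditioning Gaussian Random Variables on Nonlinear Observations: A Renormalized Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We condition a Banach space valued Gaussian random variable on a prescribed value of an infinite dimensional, nonlinear observation. We assume that the nonlinearity is a $C^1$-map into the Cameron–Martin space, and that the prescribed value is a regular value in the image of this space. Such values form a null set, so martingale arguments do not reach them. We show that the finite dimensional conditional measures, multiplied by an explicit Gram determinant, converge locally to a measure on the level set. The limit is the same for all filtering sequences, and the level set may have infinite dimension and codimension. We then consider collocation for $-\Delta u+\tau(u)=f$ with incomplete boundary data on smooth domains of dimension $d\le3$, for increasing nonlinear polynomials $\tau$, Sobolev priors of order at least six, correspondingly smooth data, and quasi-uniform points. Here the corrected posteriors converge weakly to a probability measure whose support is the whole solution set. Without the correction this fails for $d=2$, and for Matérn priors also for $d=3$. In these cases the Bayesian posteriors for $-\Delta u+u^3=0$ without boundary conditions collapse to the zero function in $L_2$.

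**Mathematical Subject Classification (2020).** Primary 60G15; Secondary 28C20, 60B10, 62F15, 65N35, 35J61.

**Key Words.** Nonlinear conditioning, Gaussian surface measures, Renormalization, Probabilistic numerics

## 1 Introduction

Gaussian processes have become a common tool for solving differential equations and for describing what remains unknown about their solutions, see e.g. [3, 5, 22]. One takes a Gaussian prior for the solution and conditions it on the equation at finitely many points. Often the equation does not determine its solution, for instance because boundary values are missing. The posterior should then describe the remaining freedom, and it should stabilize as points are added.

For example, let $X$ be a sufficiently smooth Matérn field on a smooth planar domain, let the points $\xi_1,\xi_2,\dots$ fill the domain quasi-uniformly, and let $\Pi_n$ be the distribution of $X$ given
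$$-\Delta X(\xi_i)+X(\xi_i)^3=0,\qquad i=1,\dots,n. \tag{1}$$
The equation has a solution for every choice of boundary values, and one would like $\Pi_n$ to converge to a distribution spread over these solutions. Without the cubic term this is what happens. With it, we will see that $\Pi_n$ collapses to the zero function.

In general we have a Gaussian random variable $X$, a Banach space valued observation $Y$ of it, and finite dimensional projections $Y_n=A_nY$. For jointly Gaussian $X$ and $Y$, Steinwart [17] proved the weak convergence
$$\mathrm P_{X|Y_n}(\,\cdot\,|A_ny)\to \mathrm P_{X|Y}(\,\cdot\,|y) \tag{2}$$
for almost all $y$ whenever $(A_n)$ is a filtering sequence. Rates for the covariances were added in [20]. The martingale argument of [17, Theorem 6.3] gives (2) for nonlinear observations as well, again for almost all $y$. In (1), however, we do not draw $y$ at random. We prescribe it, and smooth right-hand sides form a null set.

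Several works address nonlinear observations. Cockayne et al. [5] define Bayesian numerical methods by disintegration. Chen et al. prove convergence of minimal norm solutions for well-posed equations in [3], and they study the conditional measures for a fixed number of observations in [4]. Gaudlitz and Wang [10] obtain contraction and Bernstein–von Mises theorems for noisy collocation. None of these results describes the limit of $\Pi_n$ when a continuum of solutions remains.

For fixed $n$, it is classical that the conditional measure and the surface measure of a level set differ by a Gram determinant [9]. This factor was recently discussed for PDE constraints in [21], and [15] relates a bias of Bayesian physics-informed networks to a fluctuation determinant. Gaussian surface measures of finite codimension are constructed in [1, 8]. Measures on more general infinite dimensional manifolds are built from charts in [11, 19]. Finally, divergent traces are a familiar obstacle in Ramer's change of variables formula [16] and for Onsager–Machlup functionals [12].

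We show that the Gram determinant is the renormalization needed for prescribed data.

- For nonlinearities with values in the Cameron–Martin space and regular data in the image of that space, the corrected measures converge locally. The limit is explicit and does not depend on the filtering sequence (Theorem 3.2).
- For a class of semilinear elliptic equations in dimension $d\le 3$, the convergence is global, and the support of the limit is the whole solution set (Theorem 4.1).
- For the same equations, the uncorrected posteriors converge if $d=1$. If $d=2$, they carry the additional weight $n^{-\frac1{4\pi}\int\tau'(u)}$ and therefore degenerate whenever boundary data are missing. For $d=3$ and Matérn priors, a similar effect occurs on the scale $n^{1/3}$ (Theorem 4.2 and Corollary 4.3).

To our knowledge, these are the first limit theorems for nonlinear Gaussian conditioning at prescribed data that leave an infinite dimensional set of solutions.

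Section 2 introduces the setting and Section 3 contains the general results. Section 4 treats elliptic equations. The proofs are given in Sections 5 and 6, and a supplement lists the facts on Sobolev spaces that we use.

## 2 Preliminaries

Let $E$ and $F$ be separable, infinite dimensional Banach spaces and let $X$ be a centered, $E$-valued Gaussian random variable with distribution $\gamma$. We assume that its Cameron–Martin space $H$, whose norm we write as $|\cdot|$, is dense in $E$. The dense subspace $H^\circ:=\operatorname{ran}\operatorname{cov}(X)$ of $H$ consists of those $v$ for which $\langle v,\cdot\rangle$ extends continuously to $E$. We use three standard facts, see [2, Chapters 2 and 3].

**(G1)** If $\Lambda\subset H^\circ$ is finite dimensional, then the orthogonal projection $P_\Lambda$ extends continuously to $E$. Moreover, $P_\Lambda X$ is standard normal on $\Lambda$ and independent of $X-P_\Lambda X$. By the theorems of Jensen and Fernique, $\mathbb E\exp(c\|X-P_\Lambda X\|^2)\le\mathbb E\exp(c\|X\|^2)<\infty$ for some $c>0$.

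**(G2)** Every bounded linear $T:E\to H$ restricts to a Hilbert–Schmidt operator on $H$, and $\|T\|_{\rm HS}^2\le\|T\|^2\,\mathbb E\|X\|^2$.

**(G3)** The support of a centered Gaussian measure is the closure of its Cameron–Martin space.

We consider the observational model
$$Y=\mathsf S\bigl(X+\Phi(X)\bigr), \tag{3}$$
where $\mathsf S:E\to F$ is bounded and linear with dense range, and $\Phi:E\to H$ is continuously Fréchet differentiable. By (G2), $K(x):=\mathrm d\Phi(x)|_H$ depends continuously on $x$ in the Hilbert–Schmidt norm.

By a *filtering sequence* we mean $A_n=(y_1',\dots,y_n')$, where the $y_i'\in F'$ are linearly independent and separate the points of $F$. Up to redundant observations this is the notion of [17], see Propositions 4.1 and 4.3 there. Let $H_n$ be the span of the vectors $\operatorname{cov}(X)\mathsf S'y_i'$ with $i\le n$, and let $P_n:=P_{H_n}$. Then $P_nx=0$ if and only if $A_n\mathsf Sx=0$. On $H$, the $P_n$ converge strongly to the orthogonal projection $P=P_\infty$ onto $H_\infty:=(H\cap\ker\mathsf S)^\perp$. By [17, Theorem 3.3] we almost surely have
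$$R_n:=X-P_nX\ \to\ R_\infty:=X-\mathbb E(X|\mathsf SX)\quad\text{in }E. \tag{4}$$
The variable $R_\infty$ is Gaussian, takes its values in $\ker\mathsf S$, and has the Cameron–Martin space $H\cap\ker\mathsf S$.

We now prescribe an observation $y=\mathsf Sx_y$ with $x_y\in H$. Note that $\mathrm P_Y(\mathsf SH)=0$, because $\mathsf SH$ is the Cameron–Martin space of $\mathsf SX$. With $\Psi(x):=x+\Phi(x)-x_y$, the conditions $Y=y$ and $Y_n=A_ny$ say that $X$ lies in
$$\mathcal M:=\{x:\mathsf S\Psi(x)=0\},\qquad\text{respectively}\qquad\mathcal M_n:=\{x:P_n\Psi(x)=0\}.$$

**Definition 2.1.** Borel measures $\nu_n$ converge *locally* to $\nu$ on an open set if each point of this set has an open neighborhood $U$ such that $\nu(U)<\infty$ and $\int\varphi\,\mathrm d\nu_n\to\int\varphi\,\mathrm d\nu$ for all bounded continuous $\varphi\ge0$ that vanish outside $U$.

Local limits are unique. By Prokhorov's theorem, a uniformly tight sequence of bounded mass that converges locally on $E$ also converges weakly.

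The correction we need compares the kernel matrix of the linearized observations with that of the linear part:
$$J_n(x)^2:=\frac{\det\operatorname{cov}\bigl(A_n\mathsf S(X+\mathrm d\Phi(x)X)\bigr)}{\det\operatorname{cov}(A_n\mathsf SX)}=\det\Bigl(P_n(I+K(x))(I+K(x))^*|_{H_n}\Bigr). \tag{5}$$
Let $\mu_n$ be the local limit on $\{J_n>0\}$ of the measures
$$\varepsilon^{-n}\exp\bigl(-|P_n\Psi(x)|^2/2\varepsilon^2\bigr)\,\gamma(\mathrm dx),\qquad\varepsilon\to0, \tag{6}$$
extended by zero to $E$. It exists by Lemma 5.1 and is concentrated on $\mathcal M_n$. Thus $\mu_n$ is the unnormalized posterior given $Y_n=A_ny$ in the limit of vanishing noise. We define
$$\sigma_n:=J_n\,\mu_n .$$
Up to a constant, this is the Gaussian surface measure of the regular part of $\mathcal M_n$. If the masses are positive and finite, we call $\Pi_n:=\mu_n/\mu_n(E)$ the *posterior* and $\Pi_n^*:=\sigma_n/\sigma_n(E)$ the *corrected posterior*.

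## 3 Main Results

Besides (3), we only need the linearized equation to be solvable.

**Definition 3.1.** An observation $y\in\mathsf SH$ is *regular* if $\mathsf S(I+K(x))H=\mathsf SH$ for all $x\in\mathcal M$.

**Theorem 3.2.** *Let $Y$ be given by (3) and let $y\in\mathsf SH$ be regular. Then there is a Borel measure $\sigma$ on $E$, concentrated on $\mathcal M$, with the following properties.*

*i) For every filtering sequence we have $\sigma_n\to\sigma$ locally on $E$.*

*ii) Near each of its points, $\mathcal M$ is a graph $\{O(r+w(r)):r\in W\}$. Here $O=I-2P_\Lambda$ for a finite dimensional $\Lambda\subset H^\circ$, the set $W$ is open in $\ker\mathsf S$, and $w:W\to H_\infty$ is $C^1$. For Borel sets $A$ in a neighborhood of that point,*
$$\sigma(A)=\int_W\mathbf 1_A\bigl(O(r+w(r))\bigr)\,e^{-|w(r)|^2/2}\det\bigl(I+\mathrm dw(r)\,\mathrm dw(r)^*\bigr)^{1/2}\,\mathrm P_{R_\infty}(\mathrm dr),$$
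*where $\mathrm dw(r)$ is restricted to $H\cap\ker\mathsf S$.*

*iii) If $H\cap\ker\mathsf S$ is dense in $\ker\mathsf S$, then the support of $\sigma$ equals $\mathcal M$.*

For $\Phi=0$ we have $J_n=1$, and $\sigma$ is a multiple of the Gaussian conditional distribution with mean $Px_y$. In this sense Theorem 3.2 extends the scheme of [17]. It imposes no growth condition on $\Phi$, and it only asserts local convergence. Weak convergence requires an additional tightness estimate.

The theorem covers, for example, the conditioning on an ordinary differential equation $\dot u=b(u,\vartheta)$ with smooth $b$ and unknown initial value and parameter $\vartheta$, as in [22]. For a prior on $u$ of Sobolev order $s\ge3$, one uses the space $H^{s-1}$ for the paths and sets $\mathsf S(u,\vartheta)=\dot u$ and $\Phi(u,\vartheta)=(-\int_0^{\,\cdot}b(u,\vartheta),0)$.

The next result gives a condition under which the uncorrected measures converge as well.

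**Theorem 3.3.** *In the situation of Theorem 3.2, assume that $K(x)$ is nuclear and depends continuously on $x$ in the nuclear norm. Then for every filtering sequence we have $\mu_n\to J_\infty^{-1}\sigma$ locally. Here $J_\infty$ is defined by the right-hand side of (5) with $n=\infty$, and it is positive on $\mathcal M$.*

Nuclearity cannot simply be dropped. Let $X=(\vartheta,w_1,w_2,\dots)$ have independent standard normal coordinates, and let $E$ be given by $\sum i^{-2}w_i^2<\infty$. We observe that $(1+\kappa_i\tanh\vartheta)w_i=0$ for all $i$, where $\kappa_i=(-1)^i/(2i)$. After $n$ observations the posterior density of $\vartheta$ is proportional to
$$e^{-\vartheta^2/2}\prod_{i\le n}(1+\kappa_i\tanh\vartheta)^{-1}.$$
By reordering the observations we can multiply its limit by $e^{a\tanh\vartheta}$ for any $a\in\mathbb R$. Under the corrected posterior, $\vartheta$ is standard normal for every order.

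## 4 Conditioning on Semilinear Elliptic Equations

We now consider the problem
$$-\Delta u+\tau(u)=f\ \text{ in }D,\qquad u=g\ \text{ on }\Gamma. \tag{7}$$
We write $\|\cdot\|_t$ for the norm of the Sobolev space $H^t=H^t(D)$.

**Assumption E.**

- $D\subset\mathbb R^d$ with $d\le3$ is a bounded $C^\infty$-domain. The set $\Gamma$ is the closure of a smoothly bounded, possibly empty, open subset of $\partial D$.
- $X$ is centered Gaussian with $H=H^s$ up to equivalent norms, where $s\ge6$. We put $q:=s-2$ and $E:=H^q$.
- $\tau$ is an increasing polynomial of degree $p\ge3$, and $f\in H^q$, $g\in H^s$.
- We have distinct points $\xi_i\in D\cup\Gamma$, and those in $\Gamma$ are dense in $\Gamma$. With $h:=n^{-1/d}$, there is a $C$ such that for large $n$ the points $\xi_1,\dots,\xi_n$ have mutual distances at least $h/C$, and those among them that lie in $D$ form a $Ch$-net of $D$.

For instance, $X$ may be a Matérn field of smoothness $s-d/2$. The $i$th observation imposes the differential equation at $\xi_i$ if $\xi_i\in D$, and the boundary condition otherwise.

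Let $G$ be the inverse of $-\Delta$ with zero boundary values on all of $\partial D$. Then (7) has the form (3) with
$$F=C(\overline D)\times C(\Gamma),\qquad\mathsf Su=(-\Delta u,u|_\Gamma),\qquad\Phi(u)=G\tau(u),\qquad x_y=g+G(f+\Delta g),$$
and $\mathcal M$ is the set of solutions in $E$. It is infinite dimensional if $d\ge2$ and $\Gamma\ne\partial D$. By Lemma 6.1, both $\Pi_n$ and $\Pi_n^*$ are defined, and $\Pi_n$ is the value at $A_ny$ of the unique weakly continuous version of $\mathrm P_{X|Y_n}$.

**Theorem 4.1.** *Under Assumption E, the measure $\sigma$ is finite and nonzero, and*
$$\Pi_n^*\to\Pi^*:=\sigma/\sigma(E)\qquad\text{weakly in }H^{s-2}(D).$$
*The limit does not depend on the points $\xi_i$, and its support is the set $\mathcal M$ of all solutions of (7).*

The behavior of the uncorrected posterior is governed by the functional
$$\mathcal E(u):=\int_D\tau'(u(t))\,\mathrm dt,\qquad\mathcal E_*:=\inf_{u\in\mathcal M}\mathcal E(u).$$

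**Theorem 4.2.** *Let Assumption E hold.*

*i) If $d=1$, then $\Pi_n$ converges weakly to a probability measure that is equivalent to $\Pi^*$ and does not depend on the points.*

*ii) If $d=2$, then $\log J_n(u)=\frac1{4\pi}\mathcal E(u)\log n+O(1)$ as $n\to\infty$, uniformly for $u\in\mathcal M_n$ in bounded subsets of $E$. Moreover, for all $\delta>0$,*
$$\Pi_n(\mathcal E\ge\mathcal E_*+\delta)\le n^{-\delta/(4\pi)+o(1)}.$$

*iii) If $d=3$ and $X$ is a Matérn field, then there are $c,C>0$ such that for all $a>0$,*
$$\limsup_{n\to\infty}n^{-1/3}\log\Pi_n(\mathcal E\ge a)\le-ca+C\inf_{u\in\mathcal M}\|\tau'(u)\|_q.$$

The dimension enters because $\log J_n(u)$ is, to leading order, the trace of $P_nK(u)$. This trace discretizes the integral of $\tau'(u)$ against the Green function on the diagonal, which is finite only for $d=1$. The constant $1/(4\pi)$ is the one suggested by Connes' trace theorem [6]. It depends neither on the prior nor on the points.

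**Corollary 4.3.** *Let Assumption E hold with $\Gamma\neq\partial D$.*

*i) If $d=2$, then $\Pi^*$-almost every solution has a neighborhood $U$ with $\Pi_n(U)\to0$. In particular, every weak limit point of $(\Pi_n)$ is singular to $\Pi^*$.*

*ii) If $d=3$ and $X$ is a Matérn field, then some solution has such a neighborhood.*

*iii) In both cases, if $\tau(u)=u^3$ and $f=g=0$, then $\Pi_n(\|u\|_{L_2}\ge\delta)\to0$ for all $\delta>0$.*

For $\Gamma=\emptyset$, the last statement is the collapse announced for (1): the posterior becomes certain about the solution although no boundary value has been observed.

## 5 Proofs of the Results of Section 3

For an $n$-dimensional $\Lambda\subset H^\circ$, let $J_\Lambda(x)$ be the absolute determinant of $P_n(I+K(x)):\Lambda\to H_n$ in orthonormal bases. Then $J_\Lambda\le J_n$. We begin with a version of the area formula.

**Lemma 5.1.** *The measure $\mu_n$ exists. For all such $\Lambda$ and all Borel functions $\varphi\ge0$ that vanish on $\{J_\Lambda=0\}$, we have*
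$$\int\varphi\,\mathrm d\mu_n=\mathbb E\sum_{x\in\mathcal M_n\cap(X+\Lambda)}\frac{\varphi(x)}{J_\Lambda(x)}\,e^{-|P_\Lambda x|^2/2},\qquad\text{where }0/0:=0. \tag{8}$$

*Proof.* Let $J_\Lambda(x_0)>0$. Near $x_0$, the map $x\mapsto(x-P_\Lambda x,P_n\Psi(x))$ is a diffeomorphism onto an open subset of $\ker P_\Lambda\times H_n$. Let $\varphi$ be bounded, continuous, and zero outside a sufficiently small neighborhood of $x_0$. Written in the new coordinates and extended by zero, the summand in (8) is a bounded continuous function $\tilde\varphi(r,z)$. By (G1) and a change of variables on $\Lambda$, the integral of $\varphi$ against (6) equals
$$\mathbb E\int_{H_n}(2\pi\varepsilon^2)^{-n/2}e^{-|z|^2/2\varepsilon^2}\,\tilde\varphi(X-P_\Lambda X,z)\,\mathrm dz .$$
This tends to $\mathbb E\,\tilde\varphi(X-P_\Lambda X,0)$, which is the right-hand side of (8).

Since $H^\circ$ is dense, every $x_0$ with $J_n(x_0)>0$ admits such a $\Lambda$. The local limits agree on overlaps, because they are limits of the same measures. As $E$ is separable, they define a measure $\mu_n$. A countable partition of $\{J_\Lambda>0\}$ gives (8) in general. ∎

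*Proof of Theorem 3.2.* Replacing $\Phi$ by $\Phi-x_y$, we may assume $x_y=0$. The closed sets $\mathcal M_n$ decrease to $\mathcal M$, so each point outside $\mathcal M$ has a neighborhood on which $\sigma_n$ eventually vanishes. We therefore fix $x_0\in\mathcal M$.

*Step 1: A reflection.* By regularity, $T:=P(I+K(x_0))$ maps $H$ onto $H_\infty$. Its restriction to $H_\infty$ is a compact perturbation of the identity. Let $Z$ be the kernel of this restriction. By the Fredholm alternative there is a $Z'\subset H_\infty^\perp$ with $\dim Z'=\dim Z$ and $H_\infty=TH_\infty\oplus TZ'$.

Take orthonormal bases $(z_i)$ and $(z_i')$ of $Z$ and $Z'$, and let $\Lambda$ be spanned by the $z_i-z_i'$. The reflection $O=I-2P_\Lambda$ swaps $Z$ and $Z'$ and fixes $(Z+Z')^\perp$. Hence $TO$ is invertible on $H_\infty$. This survives small perturbations of $\Lambda$, so we may take $\Lambda\subset H^\circ$. Then $O$ is a linear homeomorphism of $E$, and it preserves $\gamma$ by (G1).

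We have $\Psi\circ O=I+\tilde\Phi$ with the $C^1$-map $\tilde\Phi=\Phi\circ O-2P_\Lambda:E\to H$. The objects $J_n,\mu_n,\sigma_n$ for $\tilde\Phi$ are those for $\Phi$, transported by $O$. Since $O$ does not depend on the filtering sequence, we may thus assume that
$$T_0:=I+PK(x_0)P\quad\text{is invertible on }H.$$

*Step 2: Common charts.* For $n\in\mathbb N\cup\{\infty\}$, $r\in E$, and $w\in H$ define
$$\mathcal G_n(r,w):=w+P_n\Phi(r+P_nw).$$
Put $w_0:=-P\Phi(x_0)$ and $r_0:=x_0-w_0$. As $(n,r,w)\to(\infty,r_0,w_0)$, we have $\mathcal G_n(r,w_0)\to0$. Since $K(x_0)$ is compact, we also have $\mathrm d_w\mathcal G_n(r,w)\to T_0$ in the operator norm.

Consequently, there are $\delta>0$, $n_0$, and an open ball $B\subset E$ around $r_0$ with the following property. For $n_0\le n\le\infty$ and $r\in B$, the map $w\mapsto w-T_0^{-1}\mathcal G_n(r,w)$ is a $\frac12$-contraction of $\{|w-w_0|\le\delta\}$ into itself. Its fixed point $w_n(r)$ lies in $H_n$, and $w_\infty$ is $C^1$. If $r_n\to r\in B$, then
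$$|w_n(r_n)-w_\infty(r)|\le2\|T_0^{-1}\|\,|\mathcal G_n(r_n,w_\infty(r))|\to0. \tag{9}$$

We read $\ker P_\infty$ as $\ker\mathsf S$. For $r\in B\cap\ker P_n$, the point $x_n(r):=r+w_n(r)$ lies in $\mathcal M_n$. Conversely, every $x\in\mathcal M_n$ can be written as $x=r+w$ with $w=-P_n\Phi(x)$, $r\in\ker P_n$, and $\mathcal G_n(r,w)=0$. This pair tends to $(r_0,w_0)$ as $(n,x)\to(\infty,x_0)$.

Let $B'$ be the ball around $r_0$ of half the radius of $B$. After enlarging $n_0$, we find a neighborhood $U$ of $x_0$ such that for $n_0\le n\le\infty$ every $x\in\mathcal M_n\cap U$ equals $x_n(r)$ for some $r\in B'\cap\ker P_n$. We may also assume that $\|K\|_{\rm HS}$ and $\|(I+P_nKP_n)^{-1}\|$ are uniformly bounded on $U$.

*Step 3: The limit.* On $U$ define $\Theta_n:=(I+P_nKP_n)^{-1}P_nK(I-P_n)$. Splitting $H=H_n\oplus H_n^\perp$ in (5) gives
$$J_n/J_{H_n}=\det(I+\Theta_n\Theta_n^*)^{1/2}=:j_n .$$
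The $\Theta_n$ are uniformly bounded in the Hilbert–Schmidt norm, and $\Theta_n(x^{(n)})\to\Theta_\infty(x)$ in this norm whenever $x^{(n)}\to x\in U$. Hence the $j_n$ are uniformly bounded, and $j_n(x^{(n)})\to j_\infty(x)\geq 1$.

Let $\varphi\ge0$ be bounded, continuous, and zero outside $U$. Then (8) with $\Lambda=H_n$ yields
$$\int\varphi\,\mathrm d\sigma_n=\mathbb E\Bigl[\mathbf 1_B(R_n)\,(\varphi j_n)(x_n(R_n))\,e^{-|w_n(R_n)|^2/2}\Bigr]. \tag{10}$$
If $R_\infty\in B$, the integrand converges to its analogue for $n=\infty$ by (4) and (9). Otherwise $R_n\notin B'$ eventually, and then the integrand vanishes. By dominated convergence, (10) converges to its analogue for $n=\infty$.

As in Lemma 5.1, these local limits define a measure $\sigma$. Near $x_0$ it only involves $O$, $w_\infty$, $j_\infty$, and $R_\infty$, none of which depends on the filtering sequence. This proves *i)*. Implicit differentiation gives $\mathrm dw_\infty=-\Theta_\infty$ on $H\cap\ker\mathsf S$, and hence *ii)*. Under the assumption of *iii)*, (G3) shows that $R_\infty$ charges every neighborhood of $r_0$. So $\sigma$ charges every neighborhood of $x_0$. ∎

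*Proof of Theorem 3.3.* We have $J_n^2=\det(I+P_n(K+K^*+KK^*)P_n)$, and the Fredholm determinant is continuous in the nuclear norm. Thus $J_n(x^{(n)})\to J_\infty(x)$ whenever $x^{(n)}\to x$. Regularity gives $J_\infty>0$ on $\mathcal M$. We can therefore shrink $U$ so that $1/J_n$ is uniformly bounded on $U$ for large $n$. Now apply the argument of Step 3 to $\varphi/J_n$. ∎

## 6 Proofs for Section 4

Throughout this section Assumption E holds. Constants $c,C>0$ may depend on the data of this assumption, but not on $n$, $R$, or $V$. All estimates are meant for sufficiently large $n$. The *nodes* are those $\xi_i$ with $i\le n$ that lie in $D$. We write $s_j(\cdot)$ for singular values, and (A1)–(A5) refer to the supplement.

For $V\in H^q$ let $K_Vv:=G(Vv)$, so that $K(x)=K_{\tau'(x)}$. By (A1)–(A3),
$$s_j(K_V)\le C\|V\|_q\,j^{-2/d}. \tag{11}$$
If $V\ge0$ and $\zeta=v+K_Vv$, then $(-\Delta+V)K_Vv=V\zeta$. The maximum principle gives $\|K_Vv\|_\infty\le\|\zeta\|_\infty$, and therefore
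$$\|v\|_\infty\le2\|v+K_Vv\|_\infty. \tag{12}$$
By the Fredholm alternative, $I+K_V$ is invertible on $H$ and on $E$. In particular, $y$ is regular and $J_n>0$ everywhere. Together with (A5), this also shows that $\Psi$ is an analytic diffeomorphism of $E$, and $\mathcal M=\Psi^{-1}(\ker\mathsf S)\neq\emptyset$.

We further write $\|\cdot\|_*:=\|\cdot\|_{q+1/4}\geq\|\cdot\|_q$. The embedding $H\to H^{q+1/4}$ is Hilbert–Schmidt, so (G1) holds for this norm. Its closed balls are compact in $E$. Finally, we put
$$\mathcal B_n:=\{\|x\|_*\le n^{11/20}\},\qquad\theta_n(x):=\operatorname{tr}(P_nK(x)).$$

### 6.1 Proof of Theorem 4.1

The main task is to prove tightness. We first remove the complement of $\mathcal B_n$ by a crude estimate.

**Lemma 6.1.** *The measures $\mu_n$ and $\sigma_n$ are finite and nonzero, and $\Pi_n$ is the value at $A_ny$ of the unique weakly continuous version of $\mathrm P_{X|Y_n}$. Moreover, $(\mu_n+\sigma_n)(E\setminus\mathcal B_n)\le e^{-n}$.*

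*Proof.* We use a finite dimensional representation as in [4]. Let $L(a,b)$ be the element of $H$ of minimal norm that has the values $a$ at the nodes and satisfies $A_n\mathsf SL(a,b)=b$. Disjointly supported bump functions of width $ch$ show that it exists and give the upper bound in
$$n^{-C}|(a,b)|\le|L(a,b)|\le n^C|(a,b)| .$$
The lower bound follows from $H\subset C^2(\overline D)$. Hence the corresponding values $(a,b)$ of $X$ have the density $c_ne^{-|L(a,b)|^2/2}$ with $c_n\le n^{Cn}$. They are independent of $\tilde X:=X-L(a,b)$.

We have $Y_n=b+\bar\tau(a)$, where $\bar\tau(a)$ has the entries $\tau(a_i)$ at nodes and $0$ at boundary points. Put $L_z(a):=L(a,z-\bar\tau(a))$ and
$$\int\varphi\,\mathrm d\nu^z:=c_n\int\mathbb E\,\varphi(L_z(a)+\tilde X)\,e^{-|L_z(a)|^2/2}\,\mathrm da .$$
Then $(X,Y_n)$ has the distribution $\nu^z(\mathrm dx)\,\mathrm dz$. The measures $\nu^z$ have positive and bounded mass, and they are weakly continuous in $z$ by dominated convergence. Letting $\varepsilon\to0$ in (6) thus gives
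$$\mu_n=\det\bigl(2\pi\operatorname{cov}(A_n\mathsf SX)\bigr)^{1/2}\,\nu^{A_ny},$$
and the prefactor is at most $n^{Cn}$. This identifies $\Pi_n$.

For small $c$ we have $c\|L_z(a)+\tilde X\|_*^2\le|L_z(a)|^2/4+2c\|\tilde X\|_*^2$. With (G1) we obtain $\int e^{c\|x\|_*^2}\,\mathrm d\mu_n\le n^{Cn}$. Finally, $J_n(x)\le(1+\|K(x)\|)^n\le(C+C\|x\|_*)^{pn}$. The remaining claims follow from $n\log n=o(n^{11/10})$. ∎

Inside $\mathcal B_n$ we work on the sets
$$\mathcal K:=\{x\in\mathcal M_n:\|x\|_q\le R\},\qquad2\le R\le2n^{11/20}.$$
The equation itself forces the elements of $\mathcal K$ to be much smaller than $R$ in the supremum norm. This has the following consequence.

**Lemma 6.2.** *Let $x,x'\in\mathcal K$ and $V:=\int_0^1\tau'(x'+\lambda(x-x'))\,\mathrm d\lambda$. Then $(1+\|x\|_\infty)^{p-1}\le CR^{4/5}$ and $\|V\|_q\le CR^{9/5}$. Moreover, for $v\in H$ and $j\geq1$,*
$$|K_Vv|\le\tfrac14|v|+CR^{12/5}\|v\|_\infty,\qquad s_j(K_V)\le C\bigl(R^{4/5}j^{-2/3}+R^{9/5}j^{-4/3}\bigr). \tag{13}$$

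*Proof.* Let $a:=1+\|x\|_\infty$ and $\beta:=s-7/2\ge5/2$. By (A2), Young's inequality, and $h^\beta R\le2$,
$$\|x\|_\infty\le\max_{\rm nodes}|x(\xi_i)|+Ch\|x\|_{C^1}\le\max_{\rm nodes}|x(\xi_i)|+a/2+C.$$
At the nodes we have $\tau(x)=f+\Delta x$. Hence $a^p\le C(1+\|x\|_{C^2})\le CaR^{2/\beta}$, which gives the first claim since $2/\beta\le 4/5$. It also gives $\|V\|_\infty\le CR^{2/\beta}$ and, by the product estimate, $\|V\|_q\le CR^{9/5}$. Another use of the product estimate yields
$$|K_Vv|\le C\bigl(R^{2/\beta}\|v\|_{s-2}+R^{9/5}\|v\|_\infty\bigr).$$
The first bound in (13) follows from $\|v\|_{s-2}\le C\|v\|_0^{2/s}|v|^{1-2/s}$, Young's inequality, and $s/\beta\le12/5$. The second follows from (A3) and $\|v\|_\infty\le C\|v\|_2$. ∎

The next lemma provides a single chart for all of $\mathcal K$. Its cost is of smaller order than the Gaussian decay $e^{-cR^2}$.

**Lemma 6.3.** *There is an $n$-dimensional $\Lambda\subset H^\circ$ such that each coset of $\Lambda$ meets $\mathcal K$ at most once, and such that on $\mathcal K$ we have*
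$$\theta_n-CR^{19/10}\le\log J_\Lambda\le\log J_n\le\theta_n+CR^{19/10}. \tag{14}$$

*Proof. Construction.* Let $\mathcal Hv:=v+G\Delta v$ be the harmonic function with the boundary values of $v$. By (A3), the singular values of $\mathcal H:H_n^\perp\to H^2$ are at most $Cj^{-4/3}$. Put $\varepsilon:=\varepsilon_0R^{-12/5}$, with a small constant $\varepsilon_0$ chosen below. Let $N\subset H_n^\perp$ be spanned by the singular vectors whose singular values exceed $\varepsilon$. Then $\dim N\le C\varepsilon^{-3/4}$. Moreover, $N\subset H^\circ$, because $N$ lies in the range of the adjoint of $\mathcal H(I-P_n)$, and this operator is continuous on $E$.

Define $B:H\to N$ by requiring $\mathcal HBv$ to be the $H^2$-orthogonal projection of $\mathcal Hv$ onto $\mathcal HN$. Then $B$ is a projection with
$$\|B\|\le C/\varepsilon,\qquad P_nB=0,\qquad BK_V=0 .$$
On $H_n^\perp$ it is the orthogonal projection onto $N$. We set $\Lambda:=(I-B)H_n$.

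*Stability.* Let $V\ge0$ be as in Lemma 6.2 and write $K=K_V$. For $v\in\Lambda$ put
$$b:=P_n(v+Kv),\qquad b':=(I-B)b,\qquad z:=v+Kv-b'.$$
Then $P_nz=0$ and $Bz=0$, so $z\perp H_n+N$. On the other hand, $v-b'\in H_n+N$. Thus $Kv=z-(v-b')$ is an orthogonal decomposition, and we get
$$|z|\le|Kv|,\qquad|v|\le|b'|+|Kv| .$$
Furthermore, $\|\mathcal Hz\|_2\le\varepsilon|z|$, and $\Delta z$ vanishes at the nodes. From $z=\mathcal Hz-G\Delta z$ and (A4) we obtain $\|z\|_\infty\le C(\varepsilon+h^q)|Kv|$. Now (12) and (13) give
$$|Kv|\le\tfrac14\bigl(|b'|+|Kv|\bigr)+CR^{12/5}\bigl((\varepsilon+h^q)|Kv|+|b'|\bigr),$$
with $C$ independent of $\varepsilon_0$. Since $R^{12/5}h^q\le Cn^{33/25-4/3}\to0$, we can fix $\varepsilon_0$ so small that the terms with $|Kv|$ are absorbed on the left. Then $\dim N\le CR^{9/5}$, and
$$|v|\le CR^{12/5}|b'|\le CR^{24/5}\,|P_n(I+K)v|,\qquad v\in\Lambda. \tag{15}$$
If $x,x'\in\mathcal K$, then $P_n(I+K_V)(x-x')=P_n\Psi(x)-P_n\Psi(x')=0$. So $x-x'\in\Lambda$ implies $x=x'$.

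*Determinants.* Let $K=K(x)$ with $x\in\mathcal K$. By (13), cutting the singular value decomposition after $CR^{9/5}$ terms gives $K=K'+K''$ with
$$\operatorname{rank}K'+\|K'\|_{\rm nuc}+\|K''\|_{\rm HS}^2\le CR^{9/5},\qquad\|K''\|\le\tfrac12 .$$
For $T_1:=(I+P_nK'')|_{H_n}$, the series of the logarithm shows $|\log\det T_1-\theta_n|\le CR^{9/5}$.

The operator $T_2:=P_n(I+K)(I-B)|_{H_n}$ differs from $T_1$ by an operator of rank at most $CR^{9/5}$. So all but $CR^{9/5}$ eigenvalues of $T_1^{-1}T_2$ equal one. By (15), the others have modulus at least $cR^{-24/5}$. Moreover, $I-B:H_n\to\Lambda$ expands volumes by at most $(C/\varepsilon)^{\dim N}$. Hence $\log J_\Lambda\ge\theta_n-CR^{9/5}\log R$.

For the upper bound, note that $J_n$ is the factor by which $(I+K)^*$ expands volumes in $H_n$. Write $I+K=(I+K'')(I+K''')$, where $\|K'''\|_{\rm nuc}\le2\|K'\|_{\rm nuc}$. The inequality $\log\det(I+A)\le\operatorname{tr}A$ for symmetric $A>-I$ shows that $(I+K'')^*$ contributes at most $\exp(\operatorname{tr}P_nK''+\frac12\|K''\|_{\rm HS}^2)$. The operator $(I+K''')^*$ contributes at most $\prod_j(1+s_j(K'''))\le\exp\|K'''\|_{\rm nuc}$. This proves (14). ∎

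*Proof of Theorem 4.1.* We apply (8) with the space $\Lambda$ of Lemma 6.3. If $x\in X+\Lambda$ and $\|x\|_*>R/2$, then $|P_\Lambda x|\ge cR$ or $\|X-P_\Lambda X\|_*>R/4$. With (14) and (G1) we find
$$\sigma_n\bigl(R/2<\|x\|_*\le R\bigr)\le Ce^{CR^{19/10}-cR^2}.$$
In the same way, $\sigma_n(\|x\|_*\le2)\le C$. Summing over dyadic $R$ gives, with a smaller $c$,
$$\int_{\mathcal B_n}e^{c\|x\|_*^2}\,\mathrm d\sigma_n\le C. \tag{16}$$
Together with Lemma 6.1, this shows that $(\sigma_n)$ has bounded mass and is uniformly tight. By Theorem 3.2, it converges weakly to $\sigma$.

The space $\ker\mathsf S$ consists of the harmonic functions in $H^q$ that vanish on $\Gamma$. By (A1), its smooth elements are dense. So the support of $\sigma$ is $\mathcal M\neq\emptyset$. ∎

### 6.2 Proofs of Theorem 4.2 and Corollary 4.3

In view of (14), it remains to evaluate the trace $\theta_n$.

**Lemma 6.4.** *If $d=2$, then for all $V\in H^q$,*
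$$\Bigl|\operatorname{tr}(P_nK_V)-\frac{\log n}{4\pi}\int_DV\Bigr|\le C\|V\|_q .$$

*Proof.* We place $D$ in a large flat torus $\mathbb T$ with orthonormal exponentials $e_k=|\mathbb T|^{-1/2}e^{ik\cdot t}$, and define
$$\mathcal Nw:=\sum_{k\ne0}|k|^{-2}(w,e_k)_{L_2(D)}\,e_k .$$
By Green's formula, on $D$ this differs from $Gw$ by a constant and by the single layer potential of the normal derivative of $Gw$. So $\mathcal N:H^q\to H^s$ is bounded by (A1).

The operator $I+\mathcal N\Delta$ maps $H$ into the functions with constant Laplacian. Up to one dimension, these are determined by their boundary values. By (A1) and (A3), their embedding from $H^s$ into $H^q$ has singular values $O(j^{-2})$. Hence $\|K_V(I+\mathcal N\Delta)\|_{\rm nuc}\le C\|V\|_q$, and cyclicity of the trace gives
$$\operatorname{tr}(P_nK_V)=\operatorname{tr}(\mathcal I_nV\mathcal N)+O(\|V\|_q),\qquad\mathcal I_n:=-\Delta P_nG .$$

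The operators $\mathcal I_n$ are uniformly bounded on $H^q$. The function $\mathcal I_nw$ only depends on the vector $a$ of nodal values of $w$, and it interpolates these values. Thus (A4) gives the first of the estimates
$$\|w-\mathcal I_nw\|_0\le Ch^q\|w\|_q,\qquad\|\mathcal I_nw\|_0\le Ch|a| . \tag{17}$$
The second follows by applying the first to a sum of disjoint bumps of width $ch$ with values $a$.

We split $\mathcal N=\mathcal N_\le+\mathcal N_>$ at $|k|=1/h$. Since $\|Ve_k\|_q\le C|k|^q\|V\|_q$, (17) yields
$$\begin{aligned}\operatorname{tr}(\mathcal I_nV\mathcal N_\le)&=\sum_{0<|k|\le1/h}|k|^{-2}\Bigl(\frac1{|\mathbb T|}\int_DV+O\bigl((h|k|)^q\|V\|_q\bigr)\Bigr)\\&=\frac{\log(1/h)}{2\pi}\int_DV+O(\|V\|_q).\end{aligned}$$

Next, Sobolev's inequality on disjoint balls around the nodes gives
$$h\Bigl(\sum_i|\zeta(\xi_i)|^2\Bigr)^{1/2}\le C\bigl(\|\zeta\|_{L_2(\mathbb T)}+h^2\|\zeta\|_{H^2(\mathbb T)}\bigr).$$
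For $\zeta=\mathcal N_>\mathcal I_nw$, the right-hand side is at most $Ch^2\|\mathcal I_nw\|_0\le Ch^3|a|$. So the matrix that maps $a$ to the nodal values of $V\zeta$ has norm at most $Ch^2\|V\|_\infty$. Its trace equals $\operatorname{tr}(\mathcal I_nV\mathcal N_>)$, and its size is at most $n=h^{-2}$. This proves the lemma. ∎

**Lemma 6.5.** *Let $d=3$ and let $X$ be a Matérn field. For all nonnegative $V\in H^q(\mathbb R^3)$ supported in a fixed ball,*
$$\operatorname{tr}(P_nK_V)\ge cn^{1/3}\int_DV-C\|V\|_{H^q(\mathbb R^3)}\log n .$$

*Proof.* In this proof, Sobolev norms are taken over $\mathbb R^3$. Let $\mathsf L:=(\kappa^2-\Delta)^{1/2}$, where $\kappa$ is the inverse length scale of $X$. Rescaling $X$ does not change $P_n$. By minimal norm extension, we can therefore view $H$ as a subspace of $H^s(\mathbb R^3)$ with $|v|=\|\mathsf L^sv\|_0$. For an orthonormal basis $(b_k)$ of $H_n$, put
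$$T_V:=\mathsf L^{-s-1}V\mathsf L^{s-1},\qquad\rho_n:=\sum_k(\mathsf L^{s-1}b_k)^2 .$$
Then $\sum_k\langle T_Vb_k,b_k\rangle=\int V\rho_n$.

*Comparison of $K_V$ and $T_V$.* On $D$ we have
$$T_V-K_V=\mathcal HT_V-\kappa^2GT_V+GC_V,\qquad C_V:=\mathsf L^{1-s}V\mathsf L^{s-1}-V .$$
We claim that each of the three terms has singular values at most $C\|V\|_q/j$ on $H$. For the first two, this follows from (A1) and (A3), because $T_V:H^s\to H^{s+2}$ has norm at most $C\|V\|_q$.

For the third, let $m$ be the symbol of $\mathsf L$. Distinguishing whether or not $|\zeta|\le m(\eta)/2$, we find
$$\frac{|m(\eta)^{q+1}-m(\eta+\zeta)^{q+1}|}{m(\eta+\zeta)}\le C\bigl(m(\zeta)^2m(\eta)^{q-1}+m(\zeta)^q\bigr).$$
Since $q-2>3/2$, Young's convolution inequality gives $\|C_Vv\|_q\le C\|V\|_q\|v\|_{s-3}$. Let $\chi\in C_c^\infty$ equal one near the fixed ball. Multiplication by $\chi$ has singular values $O(1/j)$ from $H^s$ to $H^{s-3}$, which settles $C_V\chi$. Moreover, $C_V(1-\chi)=\mathsf L^{1-s}V\mathsf L^{s-1}(1-\chi)$. By pseudolocality, $\mathsf L^{s-1}(1-\chi)$ maps $H$ boundedly into every Sobolev space on the ball, so it is nuclear into $L_2$ of the ball. This proves the claim, and hence
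$$\Bigl|\operatorname{tr}(P_nK_V)-\int V\rho_n\Bigr|\le C\|V\|_q\log n .$$

*A lower bound for $\rho_n$.* Let $Q\subset D$ be a cube of side $\lambda=\ell h$, where $\ell$ is a large constant. Fix a nonzero smooth function with compact support in the open unit cube whose Fourier transform vanishes to order at least $s$ at zero. Let $\psi$ be its rescaling to $Q$, normalized by $\|\psi\|_0=1$. Then $\|\mathsf L^{-t}\Delta\psi\|_0\asymp\lambda^{t-2}$ for $0\le t\le s$. The function $b:=\mathsf L^{-2s}\Delta\psi\in H$ thus satisfies $|b|\le C\lambda^q$ and
$$\|\mathsf L^{s-1}b\|_{L_2(Q)}\ge\frac{(\mathsf L^{-s-1}\Delta\psi,\Delta\psi)}{\|\Delta\psi\|_0}\ge c\lambda^{q+1}.$$

Since $\langle b,v\rangle=\int\psi\,\Delta v$, (A4) gives $|b-P_nb|\le Ch^q$. The embedding $H^1\subset L_6$ gives $\|\mathsf L^{s-1}v\|_{L_2(Q)}\le C\lambda|v|$ for all $v\in H$. These constants do not depend on $\ell$. For large $\ell$ we therefore have $\|\mathsf L^{s-1}P_nb\|_{L_2(Q)}\ge c\lambda^{q+1}$, and hence $\int_Q\rho_n\ge c\lambda^2$.

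We sum over the cubes of a grid that lie in $D$. They cover $D$ up to volume $O(\lambda)$, so
$$\int V\rho_n\ge c\lambda^2\sum_Q\min_QV\ge c\lambda^{-1}\int_DV-C\|V\|_{C^1}. \qquad ∎$$

*Proof of Theorem 4.2.* Recall that $\mu_n=J_n^{-1}\sigma_n$, and write $\omega(x):=(2+\|x\|_q)^{19/10}$. By Lemmas 6.2 and 6.3, all $x\in\mathcal M_n$ with $\|x\|_q\le n^{11/20}$ satisfy
$$|\log J_n(x)-\theta_n(x)|+\|\tau'(x)\|_q\le C\omega(x). \tag{18}$$
Moreover, let $U$ be an open set that meets $\mathcal M$. By Theorem 4.1, there is an $R$ with
$$\liminf_{n\to\infty}\sigma_n\bigl(U\cap\{\|x\|_q<R\}\bigr)>0. \tag{19}$$

*i).* By (11), Theorem 3.3 applies. By (11) and (18), we have $|\log J_n|\le C\omega$ on $\mathcal M_n\cap\mathcal B_n$. So (16) and Lemma 6.1 show that $(\mu_n)$ has bounded mass and is uniformly tight. Hence $\mu_n\to J_\infty^{-1}\sigma$ weakly.

*ii).* Lemma 6.4 and (18) give $|\log J_n-\frac1{4\pi}\mathcal E\log n|\le C\omega$, which is the first claim. With (16) and Lemma 6.1 we obtain
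$$\mu_n(\mathcal E\ge a)\le Cn^{-a/(4\pi)}+e^{-n}.$$
For $\eta>0$, (19) with $U=\{\mathcal E<\mathcal E_*+\eta\}$ gives $\mu_n(E)\ge c_\eta n^{-(\mathcal E_*+\eta)/(4\pi)}$. We divide and let $\eta\to0$.

*iii).* We extend $x$ to a function $\bar x$ on $\mathbb R^3$ by an operator that is bounded on both $L_\infty$ and $H^q$. Let $\chi\ge0$ be a cutoff that equals one on $D$. By Lemma 6.2 and (A2), the function $V:=\chi\tau'(\bar x)\ge0$ has $H^q$-norm at most $C\omega(x)$. Lemma 6.5 and (18) thus give $\log J_n\ge cn^{1/3}\mathcal E-C\omega\log n$ on $\mathcal M_n\cap\mathcal B_n$. By (16), Young's inequality, and Lemma 6.1,
$$\mu_n(\mathcal E\ge a)\le\exp\bigl(-can^{1/3}+C(\log n)^{20}\bigr)+e^{-n}.$$
On the other hand, (11) gives $\theta_n(x)\le Cn^{1/3}\|\tau'(x)\|_q$. For $u\in\mathcal M$ and $\eta>0$, (18) and (19) therefore yield
$$\mu_n(E)\ge c_\eta\exp\bigl(-Cn^{1/3}(\|\tau'(u)\|_q+\eta)\bigr).$$
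Again we divide and let $\eta\to0$. ∎

*Proof of Corollary 4.3.* We first show that $\mathcal E$ is unbounded on $\mathcal M$. Fix $t_0\in\partial D\setminus\Gamma$. Let $\delta_D$ be smooth, positive in $D$, and equal to the boundary distance near $\partial D$. For $0<\varepsilon\le1$ put
$$\varrho(t):=\delta_D(t)+|t-t_0|^2,\qquad\phi_\varepsilon:=c_0(\varrho+\varepsilon)^{-\alpha},\qquad\alpha:=\frac2{p-1}.$$
The function $\varrho$ vanishes only at $t_0$, where its gradient is nonzero. Hence $\Delta(\varrho+\varepsilon)^{-\alpha}\ge c(\varrho+\varepsilon)^{-\alpha-2}-C$. Since $\alpha p=\alpha+2$, a small $c_0$ gives $-\Delta\phi_\varepsilon+\tau(\phi_\varepsilon)\le C$ uniformly in $\varepsilon$.

Fix a neighborhood of $t_0$ whose closure misses $\Gamma$. For a large constant $M$ independent of $\varepsilon$, the function $\phi_\varepsilon-M(1+G1)$ is a subsolution of the differential equation, and it lies below $g$ outside this neighborhood. By adding to $g$ a large smooth bump that vanishes on $\Gamma$, we obtain from (A5) a solution $u_\varepsilon\in\mathcal M$ with $u_\varepsilon\ge\phi_\varepsilon-C$. Consequently,
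$$\mathcal E(u_\varepsilon)\ge c\int_D(\varrho+\varepsilon)^{-2}-C .$$
This tends to infinity as $\varepsilon\to0$. Indeed, integrating $\varrho^{-2}$ in the normal direction leaves a singularity $|t-t_0|^{-2}$ on a boundary of dimension at most two.

Now *ii)* follows from Theorem 4.2 *iii)* with large $a$. Part *iii)* follows from Theorem 4.2, because $\mathcal E(u)=3\|u\|_{L_2}^2$ and $0\in\mathcal M$.

For *i)*, it suffices by Theorem 4.2 *ii)* to show that $\sigma(\mathcal E=\mathcal E_*)=0$. The function $\mathcal E\circ\Psi^{-1}$ is analytic and nonconstant on $\ker\mathsf S$. So $\mathcal E$ is not constant on any nonempty open subset of $\mathcal M$. The charts of Theorem 3.2 are analytic since $\Phi$ is a polynomial. In such a chart, $\mathcal E$ becomes an analytic function $\tilde{\mathcal E}$ on $W$ that is nowhere locally constant.

Each level set of $\tilde{\mathcal E}$ is therefore covered by the countably many sets $\{\partial_e^k\tilde{\mathcal E}\neq0\}$, where $k\ge1$ and $e$ runs through a countable dense subset of $H\cap\ker\mathsf S$. Within each of these sets, the level set meets every line in direction $e$ in a discrete set. Since $e$ is a Cameron–Martin direction of $R_\infty$, the level set is $\mathrm P_{R_\infty}$-null. Theorem 3.2 *ii)* completes the proof. ∎

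## A Sobolev Spaces and Elliptic Equations

We use the following standard facts in the setting of Assumption E.

**(A1)** For $t\ge2$, the following maps are bounded: $G:H^{t-2}\to H^t$, the trace $H^t\to H^{t-1/2}(\partial D)$, the harmonic extension $H^{t-1/2}(\partial D)\to H^t$, and the single layer potential $H^{t-3/2}(\partial D)\to H^t$. Moreover, $C_c^\infty(\partial D\setminus\Gamma)$ is dense among the elements of $H^{q-1/2}(\partial D)$ that vanish on $\Gamma$. See [13, Chapters 3, 4, and 6].

**(A2)** With $\beta=q-3/2$, we have for $0\le t\le s$ and $j=1,2$
$$\|vw\|_q\le C\bigl(\|v\|_\infty\|w\|_q+\|v\|_q\|w\|_\infty\bigr),$$
$$\|v\|_t\le C\|v\|_0^{1-t/s}\|v\|_s^{t/s},\qquad\|v\|_{C^j}\le C\|v\|_\infty^{1-j/\beta}\|v\|_q^{j/\beta}.$$
See [18, Chapter 13].

**(A3)** On a bounded smooth domain or a closed manifold of dimension $k\geq1$, the embedding $H^{t+a}\to H^t$ with $a>0$ has singular values $O(j^{-a/k})$, see [7, Chapter 3]. By interpolation, $H$ has a subspace of codimension less than $j$ on which $\|v\|_t\le Cj^{-(s-t)/d}|v|$ for all $0\le t\le s$.

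**(A4)** If $w\in H^q$ vanishes at the nodes and $n$ is large, then $\|w\|_0\le Ch^q\|w\|_q$. See [14].

**(A5)** For each $v\in H^q$, the problem $-\Delta u+\tau(u)=-\Delta v$ with $u=v$ on $\partial D$ has a unique classical solution, and the comparison principle holds. This follows from the maximum principle and the method of sub- and supersolutions, applied with $\pm M(1+G1)$, cf. [18, Chapter 14]. Iterating $u=v-G\tau(u)$ shows $u\in H^q$.
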